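# Optimal block lengths for test-measured Rényi divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that copies of one of two finite-dimensional quantum states are grouped into blocks of length $n$, and that each block is reduced to one bit by a test. Mosonyi and Hiai regularized the Rényi $\alpha$-divergence retained per copy in two ways, by a limit and by a supremum over $n$. For $\alpha\in(0,1)$ they gave a single-letter formula for the limit. We show that this has no counterpart for the supremum. For every $\alpha\in(0,1)$, the sets of optimal block lengths of unequal invertible states are exactly the non-empty finite subsets of $\mathbb N$. Every positive integer is the unique optimal block length for some pair of distributions on three points and, if $\alpha\ne1/2$, for some pair of qubit states. In any fixed dimension $d\ge2$, the supremum has no closed form, in the broad sense of o-minimal definability, unless $d=2$ and $\alpha=1/2$. We also show that the two regularizations differ for all unequal invertible states, and we determine for which of these states the supremum equals the regularized measured Rényi divergence.

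## I. Introduction

Many quantities of quantum information theory are defined by an optimization over arbitrarily many copies of a system, and a basic question is whether the number of copies can be eliminated. For the measured Rényi divergences it can. Their regularization $\overline D_\alpha^{\rm meas}$ is expressed by the sandwiched Rényi divergences [2, 3], and for $\alpha>1$ two-outcome measurements (tests) already attain it asymptotically [2].

Mosonyi and Hiai [1] studied the restriction to tests for $\alpha\in(0,1)$. Let $D_\alpha^{\rm test}$ be the largest classical Rényi $\alpha$-divergence obtainable by a test. They considered
$$
\overline D_\alpha^{\rm test}(\rho\|\sigma)=\lim_{n\to\infty}\frac1nD_\alpha^{\rm test}(\rho^{\otimes n}\|\sigma^{\otimes n}),\qquad
\hat D_\alpha^{\rm test}(\rho\|\sigma)=\sup_{n\in\mathbb N}\frac1nD_\alpha^{\rm test}(\rho^{\otimes n}\|\sigma^{\otimes n}).
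$$
They found a single-letter formula for the first quantity and identified it with an exponent of Salzmann and Datta [4]. They also gave commuting examples in which the two quantities differ because a single copy is optimal. Their paper ends with three questions. Are there non-commuting states with $\overline D_\alpha^{\rm test}<\hat D_\alpha^{\rm test}=\overline D_\alpha^{\rm meas}$? Can all three quantities be different? Do the regularizations have closed forms?

Our main result is that the supremum can be attained on any prescribed non-empty finite set of block lengths, and nowhere else. For unequal invertible states no other sets occur. Moreover, the optimal block length cannot be bounded in terms of the dimension. Already on three points, the limit and the first $N$ terms can all fall short of the supremum by a factor that does not depend on $N$.

In these examples the integers can be read off from the values of $\hat D_\alpha^{\rm test}$. This excludes every formula built from algebraic operations, exponentials, logarithms and finite-dimensional optimizations, except for qubits at $\alpha=1/2$ and for classical bits. It answers the third question for $\hat D_\alpha^{\rm test}$. We settle the first two by a complete classification for invertible states.

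Unbounded block lengths are known to be needed for some channel capacities, in constructions whose dimension grows with the block length [5, 6]. The regularized channel relative entropy, on the other hand, is attained either at one copy or at no finite block length [7]. Tame geometry has been used before to exclude formulas in information theory; see, e.g., [8, 9]. Our treatment of large block lengths applies an inequality of Cheng and Liu [10], who used it to obtain error asymptotics of Bahadur–Rao type [11]. Our constructions do not depend on that inequality.

Section II collects the known results that we use, and Section III A fixes the notation. In Section III B we show that the supremum is attained and answer the first two questions. Sections III C–III E contain the constructions, and Section III F rules out closed forms. A calculus lemma is proved in Appendix A.

## II. Preliminaries

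All Hilbert spaces are finite-dimensional, and all pairs of states are assumed to be non-orthogonal. Throughout,
$$
\alpha\in(0,1),\qquad \beta:=1-\alpha,\qquad \gamma:=\alpha/\beta,\qquad f(p,q):=p^\alpha q^\beta+(1-p)^\alpha(1-q)^\beta .
$$
For a test $0\le T\le I$ on $n$ copies we write $p=\operatorname{Tr}\rho^{\otimes n}T$ and $q=\operatorname{Tr}\sigma^{\otimes n}T$. We set
$$
Q_n:=\min_Tf(p,q),\qquad r_n=r_n(\rho\|\sigma):=\frac1nD_\alpha^{\rm test}(\rho^{\otimes n}\|\sigma^{\otimes n})=-\frac{\log Q_n}{\beta n}.
$$

The function $f$ is continuous and concave on $[0,1]^2$, so the minimum is attained at a projection. For probability distributions it is attained at a likelihood ratio test, by the Neyman–Pearson lemma. Since $f(p,q)=f(1-p,1-q)$, we may assume $q\le p$.

Each $r_n$ is continuous in the states and does not increase under channels. Exchanging $(\alpha,\rho,\sigma)$ with $(1-\alpha,\sigma,\rho)$ multiplies all the $r_n$ by the same positive constant. We refer to this as *symmetry*.

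**Lemma II.1.** If $q\le p$, then
$$
\max\{q^\beta,(1-p)^\alpha\}\le f(p,q)\le q^\beta+(1-p)^\alpha .
$$
If also $q>0$, then $f(p,q)>(1-p)^\alpha$.

*Proof.* The upper bound is obvious. For the rest, use concavity on the segments from $(q,q)$ to $(1,q)$ and from $(p,p)$ to $(p,0)$, noting that $f=1$ on the diagonal. ∎

Let $\psi(t):=\log\operatorname{Tr}\rho^t\sigma^{1-t}$, with powers taken on the supports. By [1, Theorem III.18 and Remark III.21] and [4],
$$
\overline D_\alpha^{\rm test}(\rho\|\sigma)=\lim_{n\to\infty}r_n=\max_{t\in[0,1]}\frac{-\psi(t)}{w(t)},\qquad w(t):=1-t+\frac t\gamma. \tag{1}
$$
By definition, $\overline D_\alpha^{\rm test}\le\hat D_\alpha^{\rm test}\le\overline D_\alpha^{\rm meas}$.

**Lemma II.2** ([1, Corollary III.38, Lemmas III.40 and III.41]). Let $\rho\ne\sigma$ be invertible and $\alpha\neq1/2$. Then $r_n=\overline D_\alpha^{\rm meas}(\rho\|\sigma)$ if and only if $n=1$, the states commute, and $\rho\sigma^{-1}$ has exactly two distinct eigenvalues.

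In the next lemma the lower bound is due to Nussbaum and Szkoła [12], and the upper bound to Cheng and Liu [10, Theorem 4.2].

**Lemma II.3.** Let $A=\sum_ia_i|e_i\rangle\langle e_i|$ and $B=\sum_jb_j|e'_j\rangle\langle e'_j|$ be eigendecompositions of positive semi-definite operators, and let $N(A,B):=\sum_{i,j}\min\{a_i,b_j\}|\langle e_i,e'_j\rangle|^2$. Then
$$
\tfrac12N(A,B)\le\min_{0\le T\le I}\{\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\}\le2N(A,B).
$$

## III. Optimal block lengths in finite dimension

### A. Definitions

The set of *optimal block lengths* of $\rho$ and $\sigma$ is
$$
\mathcal O(\rho\|\sigma):=\{n\in\mathbb N:\ r_n(\rho\|\sigma)=\hat D_\alpha^{\rm test}(\rho\|\sigma)\}.
$$
Some of our examples are singular. The following lemma transfers their properties to invertible states.

**Lemma III.1.** Let $\Phi_s(\rho):=(1-s)\rho+sI/d$, where $d$ is the dimension. Then
$$
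\lim_{s\searrow0}\hat D_\alpha^{\rm test}(\Phi_s(\rho)\|\Phi_s(\sigma))=\hat D_\alpha^{\rm test}(\rho\|\sigma).
$$
If $r_m>\sup_{n\ne m}r_n$ holds for $(\rho,\sigma)$, then it holds for $(\Phi_s(\rho),\Phi_s(\sigma))$ for all small $s$.

*Proof.* For each $n$, the number $r_n(\Phi_s(\rho)\|\Phi_s(\sigma))$ is at most $r_n(\rho\|\sigma)$ and converges to it as $s\searrow0$. Both claims follow. ∎

Each construction starts from a pair for which $r_n=\gamma\tau$ for all $n$, with some $\tau>0$. We perturb it by a small $\eta>0$ and determine which block lengths lose the least. We always write
$$
\lambda:=n\tau,\qquad\varepsilon:=\eta^\beta .
$$
The *deficit* of a test on $n$ copies is $(\varepsilon\lambda)^{-1}\log(e^{\alpha\lambda}f(p,q))$, and $\Delta_n$ denotes the smallest deficit. Thus
$$
r_n=\tau\Big(\gamma-\frac\varepsilon\beta\Delta_n\Big), \tag{2}
$$
and the optimal block lengths are those that minimize $\Delta_n$.

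We will twice use the following bound, valid for $1\le j\le n$:
$$
W_j:=\sum_{i=0}^j\binom nie^{-(n-i)\tau}(1-e^{-\tau})^i\ \ge\ e^{-\lambda}\Big(1+\frac\lambda j\Big)^j. \tag{3}
$$
It follows from $e^\tau-1\ge\tau$ and $\binom ni\ge\binom ji(n/j)^i$. We also put $W_0:=e^{-\lambda}$.

### B. Analysis of large block lengths

It was shown in [1, Remark III.19] that $r_n\ge\overline D_\alpha^{\rm test}-(\log2)/(\beta n)$. For large $n$ the correction is in fact never negative.

**Theorem III.2.** Let $\rho,\sigma$ be states.

1. If the maximum in (1) is attained at $t=0$ or $t=1$, then $r_n\ge\overline D_\alpha^{\rm test}(\rho\|\sigma)$ for all $n$.
2. Otherwise it is attained at a unique $t\in(0,1)$, and
$$
r_n=\overline D_\alpha^{\rm test}(\rho\|\sigma)+\frac{\log n}{2w(t)\,n}+O\Big(\frac1n\Big).
$$

In both cases $\mathcal O(\rho\|\sigma)\neq\emptyset$. Case 2 includes all unequal states with equal supports. In that case $\mathcal O(\rho\|\sigma)$ is finite and $\overline D_\alpha^{\rm test}(\rho\|\sigma)<\hat D_\alpha^{\rm test}(\rho\|\sigma)$.

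*Proof.* Let $\rho^0,\sigma^0$ be the support projections. The tests $(\rho^0)^{\otimes n}$ and $I-(\sigma^0)^{\otimes n}$ give $r_n\ge-\psi(0)$ and $r_n\ge-\gamma\psi(1)$. This proves part 1.

In case 2, $\psi$ is not affine, because a ratio of affine functions is monotone. Being the logarithm of a finite positive combination of exponentials, it then satisfies $\psi''>0$. Write $D:=\overline D_\alpha^{\rm test}(\rho\|\sigma)$. The strictly convex function $\psi+Dw$ is non-negative on $[0,1]$ and vanishes at a unique point $t$, which is interior. Hence
$$
\psi(t)=-Dw(t),\qquad\psi'(t)=(1-1/\gamma)D .
$$

Take eigendecompositions of $\rho$ and $\sigma$ as in Lemma II.3. Let $L_n$ be a sum of $n$ independent random variables, each equal to $\log(a_i/b_j)$ with probability $e^{-\psi(t)}a_i^tb_j^{1-t}|\langle e_i,e'_j\rangle|^2$. It has mean $n\psi'(t)$ and variance $n\psi''(t)$. For every real $c$,
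$$
N(\rho^{\otimes n},e^c\sigma^{\otimes n})=e^{n\psi(t)+(1-t)c}\ \mathbb E\min\{e^{(1-t)(L_n-c)},e^{-t(L_n-c)}\}. \tag{4}
$$
Put $x_n:=nD+(\log n)/(2w(t))$ and $c:=(1-1/\gamma)x_n$, so that $c-\mathbb EL_n=O(\log n)$.

By the Berry–Esseen theorem, the probability that $L_n$ lies in an interval differs from its Gaussian approximation by $O(n^{-1/2})$, uniformly over all intervals. Thus every unit interval has probability $O(n^{-1/2})$. For a sufficiently large fixed $l$ and all large $n$, the interval $(c,c+l]$ has probability at least $n^{-1/2}$. The expectation in (4) is therefore $\Theta(n^{-1/2})$.

Since $n\psi(t)+(1-t)c-\frac12\log n=-x_n/\gamma$, Lemma II.3 gives
$$
\min_T\{e^{x_n/\gamma}(1-p)+e^{x_n}q\}=\Theta(1).
$$
By Lemma II.1, $Q_n=\Theta(e^{-\beta x_n})$, which proves part 2.

A convergent sequence with a term at least as large as its limit attains its supremum. If some term is strictly larger than the limit, the supremum is attained only finitely often. Finally, unequal states with equal supports satisfy $\psi(0)=\psi(1)=0>\psi(1/2)$, so they fall under case 2. ∎

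The operator $M$ below is the one used by Fuchs and Caves [13] to attain the fidelity by a measurement.

**Corollary III.3.** Let $\rho\ne\sigma$ be invertible, and let $M:=\sigma^{-1/2}(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}\sigma^{-1/2}$. Then
$$
\overline D_\alpha^{\rm test}(\rho\|\sigma)<\hat D_\alpha^{\rm test}(\rho\|\sigma)\le\overline D_\alpha^{\rm meas}(\rho\|\sigma).
$$
The second inequality is an equality if and only if both of the following hold:

1. $M$ has exactly two distinct eigenvalues;
2. the states commute or $\alpha=1/2$.

*Proof.* By Theorem III.2, the first inequality is strict, and equality in the second means that $r_n=\overline D_\alpha^{\rm meas}(\rho\|\sigma)$ for some $n$. For $\alpha\ne1/2$, apply Lemma II.2, noting that $M^2=\rho\sigma^{-1}$ for commuting states.

For $\alpha=1/2$ we have $\overline D_{1/2}^{\rm meas}(\rho\|\sigma)=-2\log\operatorname{Tr}M\sigma$; see [1, Remark III.14]. Since $\rho=M\sigma M$, every projection $P$ satisfies
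$$
\sqrt{\operatorname{Tr}\rho P\,\operatorname{Tr}\sigma P}=\|PM\sigma^{1/2}\|_2\,\|P\sigma^{1/2}\|_2\ge\operatorname{Re}\operatorname{Tr}PM\sigma,
$$
with equality exactly when $PM$ is a non-negative multiple of $P$. Adding the same inequality for $I-P$ shows that $r_1=\overline D_{1/2}^{\rm meas}(\rho\|\sigma)$ exactly when $M$ has at most two distinct eigenvalues.

For $r_n$ the same criterion applies to $M^{\otimes n}$. As $\rho\neq\sigma$, the operator $M$ is not scalar, so $M^{\otimes n}$ has at least three distinct eigenvalues when $n\ge2$. ∎

**Remark III.4.** At $\alpha=1/2$, every non-commuting pair of invertible qubit states is an example for the first question of [1]. At other orders there is no invertible example. For every $\alpha\in(0,1)$, the three quantities are all different for any invertible pair whose $M$ has at least three distinct eigenvalues.

### C. Analysis of a three-point family

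Fix $\vartheta\in(1/2,1)$ and let $\kappa:=\vartheta\gamma$. For $\tau>0$ and $\eta\in(0,1)$, define distributions on $\{0,1,*\}$ by
$$
\rho_\tau:=\big(e^{-\tau},\,1-e^{-\tau},\,0\big),\qquad
\sigma_{\tau,\eta}:=\big(e^{-(\kappa+\eta)\tau},\,e^{-\kappa\tau}(1-e^{-\eta\tau}),\,1-e^{-\kappa\tau}\big). \tag{5}
$$
The test "no $*$ and at least one $1$" has $p=1-e^{-\lambda}$ and $q=e^{-\kappa\lambda}(1-e^{-\eta\lambda})$. Its deficit thus depends on $n$ and $\tau$ only through $\lambda$, and we denote it by $h_\eta(\lambda)$. Explicitly,
$$
e^{\varepsilon\lambda h_\eta(\lambda)}=(1-q)^\beta+\varepsilon\lambda h(\lambda)\Big(\frac{1-e^{-\eta\lambda}}{\eta\lambda}\Big)^\beta, \tag{6}
$$
where
$$
h(\lambda):=\Big(\frac{e^\lambda-1}{\lambda e^{\vartheta\lambda}}\Big)^\alpha=\Big(\int_0^1e^{(s-\vartheta)\lambda}\,ds\Big)^\alpha. \tag{7}
$$
The integral form shows that $(\log h)''>0$, $h(0)=1$, $h'(0)<0$, and $h(\lambda)\to\infty$ as $\lambda\to\infty$. In particular, $h''>0$ and $h$ has a unique minimizer $\lambda_0>0$.

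Since $(1-q)^\beta=1-O(\eta\lambda)$ and $\eta/\varepsilon\to0$, (6) shows that $h_\eta\to h$ as $\eta\searrow0$, uniformly on bounded subsets of $(0,\infty)$. On compact subsets the first two derivatives converge uniformly as well.

The next lemma controls all other tests and all large block lengths.

**Lemma III.5.** For every $K,\tau_0>0$ there are $\Lambda,\eta_0>0$ such that the following holds whenever $\eta<\eta_0$. We have $h_\eta\ge K$ on $[\Lambda,\infty)$, and the pair (5) satisfies
$$
\min\{K,h_\eta(n\tau)\}\le\Delta_n\le h_\eta(n\tau),\qquad \tau\le\tau_0,\ n\in\mathbb N .
$$

*Proof.* Up to complements, the likelihood ratio tests are the sets $A_k$, $0\le k\le n+1$, of sequences with no $*$ and at least $k$ ones. All of them have $q\le p$, and $A_1$ has deficit $h_\eta(\lambda)$. Assume that $\varepsilon\le\min\{1/2,1/\tau_0\}$, and let $j:=\lceil\varepsilon\lambda\rceil\le n$.

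(a) If $k=0$, then $f=e^{-\beta\kappa\lambda}$, and the deficit is $\alpha(1-\vartheta)/\varepsilon$.

(b) If $k>j$, then $1-q\ge e^{-\eta\lambda}$. By (3) and the monotonicity of $x\mapsto(1+\lambda/x)^x$,
$$
1-p\ge W_j\ge e^{-\lambda}(1+1/\varepsilon)^{\varepsilon\lambda}.
$$
Hence the deficit is at least $\alpha\log(1+1/\varepsilon)-\beta\eta^\alpha$.

(c) If $1\le k\le j$ and $\varepsilon\lambda>1$, then $j\le2\varepsilon\lambda\le\lambda$, and
$$
q\ge e^{-(\kappa+\eta)\lambda}\binom nj(e^{\eta\tau}-1)^j\ge e^{-(\kappa+\eta)\lambda}\Big(\frac{\eta\lambda}j\Big)^j\ge e^{-(\kappa+\eta)\lambda}\eta^{2\varepsilon\lambda}.
$$
Since $f\ge q^\beta$, the deficit is at least $[\alpha(1-\vartheta)-\beta\eta+2\beta\varepsilon\log\eta]/\varepsilon$.

These three bounds do not depend on $n$ or $\tau$, and they exceed $K$ for small $\eta$. They cover every case except $k=1$ with $\varepsilon\lambda\le1$. This proves the bounds on $\Delta_n$. Since every $\lambda>0$ is of the form $n\tau$ with $\tau\le\tau_0$, it also proves that $h_\eta(\lambda)\ge K$ for $\lambda>1/\varepsilon$.

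If $\varepsilon\lambda\le1$, then $q\le\eta\lambda\le\varepsilon\lambda\le1$. Now (6) and the weighted arithmetic-geometric mean inequality give
$$
e^{\varepsilon\lambda h_\eta(\lambda)}\ge1-\varepsilon\lambda+\varepsilon\lambda\,\frac{h(\lambda)}2\ge\Big(\frac{h(\lambda)}2\Big)^{\varepsilon\lambda}.
$$
It suffices to choose $\Lambda$ with $h\ge2e^K$ on $[\Lambda,\infty)$. ∎

**Theorem III.6.** For every $\alpha\in(0,1)$ and $\vartheta\in(1/2,1)$ there are constants $\eta,\lambda_*,C,\delta>0$ with the following properties. For real $x\ge1$, consider the pair (5) with $\tau=\lambda_*/x$.

1. We have $\hat D_\alpha^{\rm test}(\rho_\tau\|\sigma_{\tau,\eta})\le C/x$, with equality if and only if $x$ is an integer.
2. If $x=m\in\mathbb N$, then $r_m>\sup_{n\ne m}r_n$. Moreover, $r_n\le(1-\delta)r_m$ for all $n\notin(m/2,2m)$.

*Proof.* Let $J:=[\frac34\lambda_0,\frac54\lambda_0]$, and apply Lemma III.5 with $K=2$ and $\tau_0=2\lambda_0$. Recall that $h(\lambda_0)<1$. By the lemma and the convergence of $h_\eta$, we can fix a small $\eta$ such that $h_\eta$ is strictly convex on $J$ and
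$$
h_\eta(\lambda_0)<K':=\min\Big\{2,\ \inf_{\lambda\notin J}h_\eta(\lambda)\Big\}.
$$
Then $h_\eta$ has a unique global minimizer $\lambda_*$. It lies in $J$, and so $J\subset(\lambda_*/2,2\lambda_*)$.

Let $\tau=\lambda_*/x$. If $n/x\notin(1/2,2)$, the lemma gives $\Delta_n\ge K'>h_\eta(\lambda_*)$. For the finitely many other $n$ it gives $\Delta_n\ge h_\eta(\lambda_*)$, with equality exactly when $n=x$. By (2), both claims hold with $C$ and $\delta$ defined by
$$
C=\lambda_*\Big(\gamma-\frac\varepsilon\beta h_\eta(\lambda_*)\Big),\qquad(1-\delta)C=\lambda_*\Big(\gamma-\frac\varepsilon\beta K'\Big).
$$
Here $C>0$, since it is the value of $r_1$ for the unequal pair with $x=1$. ∎

**Remark III.7.** Fix $\vartheta=3/4$. Taking $m\ge2N$ gives, for every $N$, a pair of distributions on three points with
$$
\max\{r_1,\dots,r_N,\overline D_\alpha^{\rm test}\}\le(1-\delta)\hat D_\alpha^{\rm test},
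$$
where $\delta>0$ depends only on $\alpha$.

### D. Prescribing the optimal block lengths

We now split the symbol $*$ into several symbols, which creates a different competing test for each desired block length. This lets us prescribe the positions of the largest terms of $(r_n)$, and also their relative heights.

**Theorem III.8.** Let $\alpha\in(0,1)$, let $S\subset\mathbb N$ be finite and non-empty, and let $c_m$, $m\in S$, be real numbers. There are unequal commuting invertible states in dimension at most $|S|+3$, and constants $A\in\mathbb R$ and $B>0$, such that
$$
r_m=A+Bc_m\quad(m\in S),\qquad\sup_{n\notin S}r_n<\min_{m\in S}r_m .
$$

*Proof.* By symmetry we may assume that $\alpha\ge1/2$. Let $S':=S\setminus\{1\}$, and for $u,v\ge0$ put
$$
\ell_n(u,v):=(n-1)\tau u+\frac{h(n\tau)}{h(\tau)}\big(1+(n-1)\tau v\big)^\beta,\qquad\bar v:=\frac{e^{\kappa\tau}-1}\tau. \tag{8}
$$
Then $\ell_1\equiv1$, and each $\ell_n$ is concave and non-decreasing in both variables.

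*Step 1: a convex polygonal line.* Lemma A.1 provides $\vartheta$, $\tau$ and points $(u_m,v_m)\in(0,\infty)\times(0,\bar v)$, $m\in S'$, such that
$$
\ell_m(u_m,v_m)=1,\qquad\ell_n(u_m,v_m)>1\ \ (n\ne1,m),\qquad\ell_n(0,\bar v)>1\ \ (n\ge2). \tag{9}
$$
Choose $\bar u$ larger than $1/\tau$ and than all the $u_m$. Then also $\ell_n(\bar u,0)>1$ for $n\ge2$. All these strict inequalities hold with a uniform margin, because $\ell_n\ge h(n\tau)/h(\tau)\to\infty$.

For $y\in[-\delta,\delta]^{S'}$, let $Z(y)$ consist of $(0,\bar v)$, $(\bar u,0)$ and the points
$$
z_m:=\Big(u_m+\frac{y_m}{(m-1)\tau},\,v_m\Big),\qquad m\in S'.
$$
Thus $\ell_m(z_m)=1+y_m$. Fix $\delta>0$ so small that each $z_m$ stays in $(0,\bar u)\times(0,\bar v)$, and all other values $\ell_n(z)$, with $n\ge2$ and $z\in Z(y)$, exceed $1+2\delta$.

Each $z_m$ is the unique minimizer of $\ell_m$ on $Z(y)$. Hence it does not lie in $\operatorname{conv}(Z(y)\setminus\{z_m\})+[0,\infty)^2$. The points of $Z(y)$ are therefore the vertices of a strictly decreasing convex polygonal line from $(0,\bar v)$ to $(\bar u,0)$.

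Let $(a_l,-b_l)$, $1\le l\le k:=|S'|+1$, be its edge vectors. The $a_l,b_l$ are positive and continuous in $y$, and $\sum_lb_l=\bar v$. For $\varphi\in[0,1]^k$ put
$$
z(\varphi):=\Big(\sum_l(1-\varphi_l)a_l,\ \sum_l\varphi_lb_l\Big).
$$
The line takes the steepest edges first, so $z(\varphi)$ lies on or above it. Each vertex equals $z(\varphi)$ for some $\varphi\in\{0,1\}^k$. By concavity and monotonicity,
$$
\min_{\varphi\in[0,1]^k}\ell_n(z(\varphi))=\min_{\varphi\in\{0,1\}^k}\ell_n(z(\varphi))=\min_{Z(y)}\ell_n. \tag{10}
$$

*Step 2: the states.* Let $\mu_l:=\tau^2h(\tau)a_l/(\alpha(e^\tau-1))$. For small $\eta$, define a stochastic map from $\{0,1,*\}$ to $\{0,1,*_1,\dots,*_k\}$ as follows.

- It fixes $1$.
- It sends $*$ to $*_l$ with probability $b_l/\bar v$.
- It sends $0$ to $*_l$ with probability $\varepsilon\mu_l$, and otherwise to $0$.

Let $\rho,\sigma$ be the images of the distributions (5). Both have full support on $|S'|+3$ points. We claim that for each fixed $n$, uniformly in $y$,
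$$
\lim_{\eta\searrow0}\Delta_n=h(\tau)\min_{Z(y)}\ell_n. \tag{11}
$$

It suffices to consider the finitely many sets $E$ of sequences with $(0,\dots,0)\notin E$. At $\eta=0$ such a set has $p\le1-e^{-\lambda}$ and $q\le1-e^{-\kappa\lambda}$. If $q>p$, then Lemma II.1, applied to the complement, gives $f\ge(1-q)^\beta>e^{-\alpha\lambda}$. If $q\le p$, it gives $f\ge e^{-\alpha\lambda}$, with equality exactly when $(p,q)=(1-e^{-\lambda},0)$. So, for small $\eta$, an optimal $E$ contains every non-zero sequence in $\{0,1\}^n$, and it contains no sequence without a $1$.

Consider any $E$ with these two properties. There are $n(n-1)$ sequences consisting of one $1$, one $*_l$, and zeros. Let $\varphi_l$ be the fraction of them that belong to $E$ (arbitrary if $n=1$). The sequences without a $1$ have total $\rho^{\otimes n}$-probability exactly $e^{-\lambda}$. Therefore
$$
\begin{aligned}
1-p&\ge e^{-\lambda}\Big[1+\varepsilon\,n(n-1)(e^\tau-1)\sum_l(1-\varphi_l)\mu_l+o(\varepsilon)\Big],\\
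q&\ge\eta\lambda e^{-\kappa\lambda}\Big[1+(n-1)\tau\sum_l\varphi_lb_l+o(1)\Big].
\end{aligned}
$$
Both are equalities if $E$ contains all sequences with at least two $1$'s, and no sequence with exactly one $1$ and at least two stars. Indeed, the former have $\sigma^{\otimes n}$-probability $O(\eta^2)$, and the latter have $\rho^{\otimes n}$-probability $O(\varepsilon^2)$.

For every $E$ under consideration, $p\to1-e^{-\lambda}$ and $q=O(\eta)=o(\varepsilon)$. Substituting into $f$ yields
$$
e^{\alpha\lambda}f(p,q)\ge1+\varepsilon\lambda h(\tau)\,\ell_n(z(\varphi))+o(\varepsilon),
$$
with equality in the case just described. Now (11) follows from (10).

*Step 3: exact values.* By monotonicity under channels and Lemma III.5, there is a $\Lambda$ such that $\Delta_n\ge(1+2\delta)h(\tau)$ whenever $n\tau\ge\Lambda$ and $\eta$ is small. Apply (11) to the finitely many remaining $n$ and to $n\in S\cup\{1\}$. We can then fix $\eta$ so that, for all $y$,
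$$
\Big|\frac{\Delta_1}{h(\tau)}-1\Big|<\frac\delta4,\qquad
\Big|\frac{\Delta_m}{h(\tau)}-1-y_m\Big|<\frac\delta4\ \ (m\in S'),\qquad
\frac{\Delta_n}{h(\tau)}>1+\delta\ \ (n\notin S\cup\{1\}).
$$
The continuous map $G(y):=\big((\Delta_m-\Delta_1)/h(\tau)\big)_{m\in S'}$ thus satisfies $\|G(y)-y\|_\infty<\delta/2$.

If $1\notin S$, choose any $c_1<\min_{m\in S}c_m$. Let $y^*$ be a positive multiple of $(c_1-c_m)_{m\in S'}$ with $\|y^*\|_\infty\le\delta/2$. The map $y\mapsto y-G(y)+y^*$ sends the cube $[-\delta,\delta]^{S'}$ into itself. By Brouwer's theorem, $G(y)=y^*$ for some $y$.

For this $y$, (2) gives $r_m-r_1=B(c_m-c_1)$ for all $m\in S$, with some $B>0$. Moreover, $\Delta_n/h(\tau)$ is less than $1+3\delta/4$ on $S\cup\{1\}$ and greater than $1+\delta$ elsewhere. This proves both assertions. The states are unequal because $(r_n)$ is not constant. ∎

Taking all the $c_m$ equal and using Theorem III.2, we obtain a complete description.

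**Corollary III.9.** Let $\alpha\in(0,1)$. A subset of $\mathbb N$ equals $\mathcal O(\rho\|\sigma)$ for some unequal invertible states $\rho,\sigma$ if and only if it is finite and non-empty.

### E. Analysis of a qubit family

By Corollary III.3 and its proof, one copy is optimal for invertible qubit states if they commute or if $\alpha=1/2$. For other orders, non-commuting qubit states can require any block length.

By symmetry it suffices to treat $\alpha>1/2$. Let
$$
\rho:=|\xi\rangle\langle\xi|,\quad\xi:=e^{-\tau/2}|0\rangle+\sqrt{1-e^{-\tau}}\,|1\rangle,\qquad\sigma:=(1-\eta)|0\rangle\langle0|+\eta|1\rangle\langle1|, \tag{12}
$$
and put $g(\lambda):=\lambda^{-\alpha}(e^\lambda-1)^{\alpha-\beta}$. The function
$$
\lambda(\log g)'(\lambda)=(\alpha-\beta)\frac{\lambda}{1-e^{-\lambda}}-\alpha
$$
increases strictly from $-\beta$ to $+\infty$. Hence $g$ has a unique minimizer $\lambda_1>0$, and $g(\lambda)\to\infty$ as $\lambda\to\infty$.

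**Theorem III.10.** For $\alpha\in(1/2,1)$ and $\tau>0$, the states (12) satisfy
$$
\lim_{\eta\searrow0}\frac{\gamma\tau-\hat D_\alpha^{\rm test}(\rho\|\sigma)}{\eta^{\beta}}=\frac{\tau^\alpha(e^\tau-1)^\beta}\beta\,\min_{n\in\mathbb N}g(n\tau). \tag{13}
$$
For every $\alpha\in(0,1)\setminus\{1/2\}$ and every $m\in\mathbb N$, there are invertible qubit states whose only optimal block length is $m$.

*Proof.* Let $\Xi:=\xi^{\otimes n}$, and let $\Pi_j$ project onto the span of the basis vectors with at most $j$ ones. Put $s_j:=(1-\eta)^{n-j}\eta^j$. Then $\|\Pi_j\Xi\|^2=W_j$, and $\sigma^{\otimes n}\ge s_j\Pi_j$ for $\eta\le1/2$. For every projection $T$ we have $\|\Pi_jT\|^2\le\operatorname{Tr}\Pi_jT\le q/s_j$, and hence
$$
\sqrt{W_j}\le\|(I-T)\Xi\|+\|\Pi_jT\|\le\sqrt{1-p}+\sqrt{q/s_j}. \tag{14}
$$
Below, all tests are projections with $q\le p$.

*Step 1: fixed $n$.* We show that
$$
\lim_{\eta\searrow0}\Delta_n=\Big(\frac{e^\tau-1}\tau\Big)^\beta g(\lambda). \tag{15}
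$$
Write $\Xi=e^{-\lambda/2}|0\rangle^{\otimes n}+\sqrt{1-e^{-\lambda}}\,\zeta$, and let
$$
\omega:=\|\Pi_1\zeta\|^2=\frac{n(e^\tau-1)}{e^\lambda-1}.
$$
The test $|\zeta\rangle\langle\zeta|$ has $p=1-e^{-\lambda}$ and $q=\eta\omega+O(\eta^2)$. Its deficit tends to $\lambda^{-1}(e^\lambda-1)^\alpha\omega^\beta$, which is the right-hand side of (15).

For the lower bound, first let $\eta=0$. Jensen's inequality for $x\mapsto x^{2\alpha}$, followed by the Cauchy–Schwarz inequality, gives
$$
f(p,q)\ge\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big)^{2\alpha}\ge e^{-\alpha\lambda}.
$$
The first inequality is strict if $0<q<p$, and the second is strict if $q=p$. So an optimal test has $q=0$ and $p=1-e^{-\lambda}$, which forces $T\zeta=\zeta$.

As $\eta\searrow0$, every limit point of optimal tests $T_\eta$ is optimal at $\eta=0$. Consequently, for these tests,
$$
p\to1-e^{-\lambda},\qquad q\to0,\qquad q\ge s_1\operatorname{Tr}\Pi_1T_\eta\ge\eta(\omega-o(1)).
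$$
By (14) with $j=0$,
$$
e^{\alpha\lambda}f(p,q)\ge1-O(\sqrt q)+(1-o(1))(e^\lambda-1)^\alpha q^\beta .
$$
Since $\beta<1/2$, we have $\sqrt q=o(q^\beta)$, and (15) follows.

*Step 2: large $n$.* We show that $\Delta_n\to\infty$ as $(n,\eta)\to(\infty,0)$, with no relation assumed between $n$ and $\eta$. Take any test. Let $X:=(\varepsilon n)^{-1}\log(e^{\alpha\lambda}f)$, which is $\tau$ times its deficit, and let $j:=\lceil\varepsilon n\rceil$.

(a) Suppose that $q\le s_jW_j/4$. Then (14) gives $1-p\ge W_j/4$, so $f\ge W_j^\alpha/4$. By (3),
$$
\varepsilon nX\ge j\big[\alpha\log(1+\lambda/j)-\log4\big].
$$
Here $j\ge\varepsilon n$ and $\lambda/j\ge\tau/(\varepsilon+1/n)\to\infty$.

(b) Suppose that $q>s_jW_j/4$ and $\varepsilon n>1$. Then $j\le2\varepsilon n$, and so $q\ge\frac14(1-\eta)^n\eta^{2\varepsilon n}e^{-\lambda}$. From $f\ge q^\beta$ we get
$$
\varepsilon X\ge(\alpha-\beta)\tau+\beta\big[\log(1-\eta)+2\varepsilon\log\eta-\varepsilon\log4\big].
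$$
The right-hand side tends to $(\alpha-\beta)\tau>0$.

(c) Suppose that $q>s_jW_j/4$ and $\varepsilon n\le1$. Then $j=1$, and $s_0\ge1-\eta^\alpha\ge1/2$ for small $\eta$. Put
$$
u:=\sqrt{qe^\lambda/s_0}\ \ge\ \sqrt\eta/2,\qquad H:=\tfrac12e^{(\alpha-\beta)\lambda},
$$
so that $e^{\alpha\lambda}q^\beta=2Hs_0^\beta u^{2\beta}$. We may assume that $H\ge2$.

If $u\ge1$ or $p<1/2$, then Lemma II.1 gives $e^{\alpha\lambda}f\ge H$. Otherwise $q\le u<1$ and $p\ge1/2$, and (14) with $j=0$ gives
$$
e^{\alpha\lambda}f\ge(1-u)^{2\alpha+\beta}+Hu^{2\beta}\ge1-2u+Hu^{2\beta}\ge1+(H-2)u^{2\beta}.
$$
In either case $e^{\alpha\lambda}f\ge1+(H-2)\varepsilon/2$. Since $\varepsilon n\le1$, concavity of the logarithm yields
$$
X\ge\log\Big(1+\frac{H-2}{2n}\Big).
$$

In all three cases the lower bound on $X$ is independent of the test and tends to infinity.

*Step 3: conclusion.* By Steps 1 and 2, the limit in (15) commutes with the infimum over $n$. Together with (2), this gives (13).

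For $\tau=\lambda_1/m$, the sequence $g(n\tau)$ has its unique minimum at $n=m$. Hence $r_m>\sup_{n\ne m}r_n$ for small $\eta$, and Lemma III.1 gives invertible states with the same property. Orders $\alpha<1/2$ follow by symmetry. ∎

### F. Closed-form expressions

A structure on the real field is *o-minimal* if every subset of $\mathbb R$ definable in it, by a first-order formula with real parameters, is a finite union of points and intervals. The real field with the exponential function is o-minimal [14]. It remains so when all restricted analytic functions are added [15].

**Definition III.11.** For fixed $\alpha$ and $d$, a function of pairs of states on $\mathbb C^d$ *has a closed form* if it is definable in some o-minimal expansion of $(\mathbb R,+,\cdot,<,\exp)$.

This notion is deliberately generous. It covers all finite expressions in matrix products, traces, real powers, exponentials and logarithms. It also allows suprema and infima over finite-dimensional sets described by such expressions, and limits in real parameters. In particular, the Petz and sandwiched divergences, formula (1), and each individual $r_n$ have closed forms.

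**Theorem III.12.** Let $\alpha\in(0,1)$ and $d\ge2$.

1. On pairs of invertible states on $\mathbb C^d$, $\hat D_\alpha^{\rm test}$ has a closed form if and only if $d=2$ and $\alpha=1/2$.
2. On commuting pairs of invertible states on $\mathbb C^d$, it has a closed form if and only if $d=2$.

*Proof.* In the two exceptional cases, Corollary III.3 gives $\hat D_\alpha^{\rm test}=\overline D_\alpha^{\rm meas}$. This equals $-2\log\operatorname{Tr}(\sigma^{1/2}\rho\sigma^{1/2})^{1/2}$ in the first case and the classical Rényi divergence in the second.

Suppose that a closed form exists in one of the other cases. By the limit in Lemma III.1, $\hat D_\alpha^{\rm test}$ is then definable in the same structure on all non-orthogonal pairs, or on all commuting ones, respectively.

If $d\ge3$, embed the pairs of Theorem III.6 into $\mathbb C^d$. They depend definably on $x$, so the set
$$
\{x\ge1:\ x\,\hat D_\alpha^{\rm test}(\rho_{\lambda_*/x}\|\sigma_{\lambda_*/x,\eta})=C\}=\mathbb N
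$$
is definable. This contradicts o-minimality.

It remains to treat part 1 with $d=2$ and, by symmetry, $\alpha>1/2$. By (13), the function $\tau\mapsto\min_ng(n\tau)$ is definable. So is the set
$$
\{x\ge1:\ \min_ng(n\lambda_1/x)=g(\lambda_1)\}=\mathbb N,
$$
which is again a contradiction. ∎

## IV. Conclusion

For $\alpha\in(0,1)$, the two regularizations of the test-measured Rényi divergence behave very differently. The limit has the single-letter form (1). For unequal invertible states the supremum is strictly larger, and it is attained on a finite set of block lengths that is otherwise unrestricted. Apart from classical bits and qubits at $\alpha=1/2$, it has no closed form in the sense of Definition III.11.

Some questions remain open. The dimension in Theorem III.8 grows with $|S|$, and we do not know which sets occur in a fixed dimension. The uniform relative gap of Remark III.7 is proved on three points, but not for qubits. Finally, Corollary III.3 leaves open the equality case for singular states.

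## Appendix A: Choice of the parameters in Theorem III.8

**Lemma A.1.** Let $\alpha\in[1/2,1)$, and let $S'\subset\{2,3,\dots\}$ be finite. There are $\vartheta\in(1/2,1)$, $\tau>0$ and points $(u_m,v_m)\in(0,\infty)\times(0,\bar v)$, $m\in S'$, such that the functions (8) satisfy (9).

*Proof.* Define
$$
R(x;\tau,\vartheta,v):=\frac1x\Big[\frac{h(\tau+x)}{h(\tau)}(1+vx)^\beta-1\Big].
$$
By (7), this function is real analytic wherever $1+vx>0$, including at $x=0$ and $\tau=0$. With $x_n:=(n-1)\tau$ we have
$$
\ell_n(u,v)=1+x_n\big(u+R(x_n;\tau,\vartheta,v)\big). \tag{16}
$$
We will choose $v_m$ so that $R$ has a negative minimum, attained only at $x_m$.

At $\tau=0$,
$$
\begin{aligned}
\log(1+xR)&=\alpha\log\frac{\sinh(x/2)}{x/2}-\alpha\Big(\vartheta-\frac12\Big)x+\beta\log(1+vx)\\
&=A_1x+A_2x^2+\frac{\beta v^3}3x^3+O(x^4),
\end{aligned} \tag{17}
$$
where $A_1=\beta v-\alpha(\vartheta-\frac12)$ and $A_2=\frac\alpha{24}-\frac{\beta v^2}2$. Both coefficients vanish at the *base point*
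$$
\tau=0,\qquad v=v_0:=\sqrt{\gamma/12},\qquad\vartheta=\vartheta_0:=\frac12+\frac1{\sqrt{12\gamma}}.
$$
As $\gamma\ge1$, we have $\vartheta_0<1$. At the base point, $R(0)=\partial_xR(0)=0$ and $\partial_x^2R(0)>0$.

We next check that $R(x)>0$ for all $x>0$ at the base point. For $y>0$ we have
$$
\coth y-\frac1y\ge\frac y{3+y}.
$$
Indeed, $(3+y)(y\cosh y-\sinh y)-y^2\sinh y$ vanishes at $0$, and its derivative is $(y\cosh y-\sinh y)+y(\sinh y-ye^{-y})\ge0$. The derivative of (17) at the base point is therefore
$$
\frac\alpha2\Big(\coth\frac x2-\frac2x\Big)-\frac{\alpha x}{12(1+v_0x)}\ \ge\ \frac{\alpha x}{12+2x}-\frac{\alpha x}{12+12v_0x}\ >\ 0,
$$
since $12v_0>2$. This proves the positivity.

Moreover, $R\to\infty$ as $x\to\infty$, uniformly for $(\tau,\vartheta)$ near $(0,\vartheta_0)$ and $v\ge0$. By compactness there are $x_*>0$ and a neighbourhood $U$ of the base point on which:

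(i) $x\mapsto R(x;\tau,\vartheta,v)$ is strictly convex on $[0,x_*]$ and positive on $[x_*,\infty)$.

The quantity $\bar v$ extends continuously to $\tau=0$, and at the base point it equals $\gamma/2+v_0>v_0$. Also, $R$ is strictly increasing in $v$ for each $x\ge0$. After shrinking $U$ we therefore have:

(ii) $0<v<\bar v$, and $R(x;\tau,\vartheta,\bar v)>0$ for all $x\ge0$.

At $x=\tau=0$ we have $R=A_1$ and $\partial_xR=A_2+A_1^2/2$. Hence, at $x=0$ and the base point,
$$
\partial_v\partial_xR=-\beta v_0\ne0,\qquad\partial_\vartheta\partial_xR=0 .
$$
The implicit function theorem gives a smooth function $V(x,\tau,\vartheta)$ near $(0,0,\vartheta_0)$ such that
$$
\partial_xR(x;\tau,\vartheta,v)\big|_{v=V(x,\tau,\vartheta)}=0,\qquad V(0,0,\vartheta)=v_0+O\big((\vartheta-\vartheta_0)^2\big).
$$
It follows that
$$
R(0;0,\vartheta,V(0,0,\vartheta))=-\alpha(\vartheta-\vartheta_0)+O\big((\vartheta-\vartheta_0)^2\big).
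$$

Fix $\vartheta\in(\vartheta_0,1)$ so close to $\vartheta_0$ that this is negative and $(0,\vartheta,V(0,0,\vartheta))\in U$. Then choose $\tau>0$ so small that, for every $m\in S'$ and with $v_m:=V(x_m,\tau,\vartheta)$,
$$
x_m<x_*,\qquad(\tau,\vartheta,v_m)\in U,\qquad u_m:=-R(x_m;\tau,\vartheta,v_m)>0 .
$$
By (i), $x_m$ is the unique minimizer of $R(\,\cdot\,;\tau,\vartheta,v_m)$ on $[0,\infty)$. In view of (16), this gives the first two relations in (9). The third follows from (ii). ∎
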